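# A sharp kernel threshold for improving on the discrepancy principle in Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Poisson inverse problem with an injective operator that has a non-negative kernel $K$ and singular values of order $i^{-b}$, $b>1/2$. The discrepancy principle of Mika and Szkutnik gives squared error $O_P(n^{-\nu/(\nu+2)})$ at every function of source order $\nu$ with finite noise level. For bounded intensities, a priori smoothing gives the better exponent $2b\nu/(2b\nu+2b+1)$. We determine how much of this gap can be closed, in probability and uniformly over source sets with bounded intensities, by any estimator that keeps the first guarantee. In the worst case over operators for which $y\mapsto\|K(\cdot,y)\|^2$ belongs to $L^p$, the best exponent is
$$\min\Big\{\frac{2b\nu}{2b\nu+2b+1},\ \max\Big\{\frac{\nu}{\nu+2},\ \frac{2\nu}{\nu+1+p'}\Big\}\Big\},\qquad \frac1p+\frac1{p'}=1 .$$
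In this sense the exponent of the discrepancy principle is optimal for $p=1$, and the gap can be closed for all $\nu$ if and only if $p\ge b+1$.

**MSC2020 subject classifications:** 62G05, 62C20, 65J20.

**Keywords and phrases:** Poisson inverse problems, discrepancy principle, lower bounds, cost of adaptation.

## 1. Introduction

Suppose that we observe a Poisson process $\Pi_{ng}$ on a $\sigma$-finite measure space $(\mathcal Y,\mu_Y)$ with intensity $ng$, where $n$ is known and
$$g(y)=(\mathcal Kf)(y)=\int K(x,y)f(x)\,d\mu_X(x).$$
The kernel $K$ is non-negative, and $\mathcal K:L^2(\mathcal X,\mu_X)\to L^2(\mathcal Y,\mu_Y)$ is injective. Its singular system $(\sigma_i,v_i,u_i)$ satisfies $\sigma_i\asymp i^{-b}$ with $b>1/2$. The function $f$ is to be estimated under $L^2$ loss. We always assume that $f\ge0$, $f\in L^2$ and $g\in L^1$. Put
$$\mathcal A=\mathcal K^*\mathcal K,\qquad \mathcal F_{\nu,\rho}=\{\mathcal A^{\nu/2}s:\|s\|\le\rho\},\qquad w(y)=\int K^2(x,y)\,d\mu_X(x).$$

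Mika and Szkutnik [11] proved two results for this model. Their Theorem 1 states that a filter estimator tuned to $\nu$ has risk $O(n^{-R(\nu)})$ uniformly over $\mathcal B_{\nu,\rho,M}$, where
$$R(\nu)=\frac{2b\nu}{2b\nu+2b+1},\qquad \mathcal B_{\nu,\rho,M}=\{f\in\mathcal F_{\nu,\rho}:\|\mathcal Kf\|_\infty\le M\}.$$
Their Theorem 3 concerns a discrepancy principle (DP), which needs neither $\nu$ nor boundedness of $g$. It requires only a finite noise level,
$$\int w\,g\,d\mu_Y<\infty, \tag{1}$$
and gives squared error $O_P(n^{-\nu/(\nu+2)})$. Since $\nu/(\nu+2)<R(\nu)$, they regard this rate as suboptimal, and suggest that less smoothed residuals might lead to adaptation.

The lower bounds available for discrepancy principles [3, 14] concern particular classes of stopping rules in Gaussian models, and other procedures escape them. Weighted discrepancies are studied in [4] for white noise and in [15] for Poisson data. For repeated measurements, Jahn [10] improved the rates of [9] to nearly optimal ones by estimating the variances of the individual components, assuming that their kurtoses are uniformly bounded. These results make it plausible that a better rule could keep the generality of the DP and still reach $R(\nu)$ when $g$ is bounded.

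In this article we show that, in general, no estimator can do so, and we find exactly which exponent can be reached. The answer depends on the integrability of $w$.

Several ingredients are borrowed. Altering a distribution on an event too rare to be observed goes back to Bahadur and Savage [1]. Carmon and Hinder [7] use this device to obtain a polynomial cost of adaptation in stochastic optimization. Birgé [2] shows how tall, narrow spikes affect density estimation under $L^2$ loss. Bounding the cost of adaptation by comparing points from two classes is the method of [5, 6]. Our estimator combines a Goldenshluger–Lepski type selection [8] with random thresholds in the spirit of [13]. The new elements are the critical exponent, the operator that shows its sharpness, and the way in which the operator is trimmed to attain it.

## 2. The critical exponent

We first turn the two conclusions of [11] into requirements on an arbitrary estimator.

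**Definition 1.** An estimator $(\hat f_n)$ *has the DP guarantee* if, for every $f$ satisfying (1), $\hat f_n\to f$ in probability, and $\|\hat f_n-f\|^2=O_P(n^{-\nu/(\nu+2)})$ for all $\nu,\rho>0$ such that $f\in\mathcal F_{\nu,\rho}$.

By [11, Theorem 3], truncated SVD and Landweber iteration have this property when stopped by the DP. No uniformity in $f$ is required.

**Definition 2.** An estimator *has rate $a_n$ at $\nu$* if, for all $\rho,M>0$,
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal B_{\nu,\rho,M}}P_f\big(\|\hat f_n-f\|^2>Ca_n\big)=0 .$$

Uniform risk bounds of order $a_n$ imply this property, so our negative results apply to risks as well.

For $1\le p<\infty$, let $\mathfrak K(b,p)$ be the class of operators as in Section 1 with $w\in L^p(\mu_Y)$. The case $p=1$ is no restriction, because $\int w\,d\mu_Y=\sum_i\sigma_i^2$. Let $p'=p/(p-1)\in(1,\infty]$, and define
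$$e(\nu)=\begin{cases}\nu/(\nu+2), & p'\ge\nu+3,\\ 2\nu/(\nu+1+p'), & \nu+1+1/b\le p'<\nu+3,\\ R(\nu), & p'<\nu+1+1/b.\end{cases} \tag{2}$$
This is the exponent displayed in the abstract.

**Theorem 1.** *Let $b>1/2$ and $1\le p<\infty$.*

*(i) For every $\mathcal K\in\mathfrak K(b,p)$ there is an estimator with the DP guarantee that has rate $(\log n/n)^{e(\nu)}$ at every $\nu>0$. In the first and third cases of (2) it has rate $n^{-e(\nu)}$.*

*(ii) There is an operator $\mathcal K_*\in\mathfrak K(b,p)$ for which no estimator with the DP guarantee has rate $n^{-e(\nu)-\epsilon}$ at $\nu$, for any $\nu>0$ and $\epsilon>0$.*

Taking $p=1$ shows that, for every $b>1/2$, there is an operator for which the exponent of the DP cannot be raised at even one value of $\nu$ without giving up the DP guarantee. Full adaptation is governed by the following dichotomy.

**Corollary 1.** *If $p\ge b+1$, then every $\mathcal K\in\mathfrak K(b,p)$ admits an estimator that has the DP guarantee and rate $n^{-R(\nu)}$ at every $\nu>0$.*

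*If $p<b+1$, take $\mathcal K=\mathcal K_*$ and any estimator with rate $n^{-R(\nu)}$ at every $\nu>0$. Then there is a fixed $f$, satisfying (1) and source conditions of all orders, at which $\|\hat f_n-f\|^2$ is not $O_P(n^{-\epsilon})$ for any $\epsilon>0$.*

At that same $f$, the DP has squared error $O_P(n^{-1+\epsilon})$ for every $\epsilon>0$.

## 3. The counterexample

The operator $\mathcal K_*$ is a direct sum of a regular part and countably many two-dimensional blocks.

The regular part acts on $L^2[0,1]$ by
$$\mathcal K_0=\sum_{j\ge0}\big(2^{-bj}-2^{-b(j+1)}\big)E_j,$$
where $E_j$ averages over the dyadic intervals of length $2^{-j}$.

The blocks are indexed by pairs of integers $(k,m)$ with $k\ge1$ and $k\le m\le\ell(k)$, where
$$\ell(k)=k^2\quad(p=1),\qquad \ell(k)=p'k-(p'-1)\log_2k\quad(p>1).$$
For each pair, add to $\mathcal X$ two points $x_{km},x'_{km}$ of unit mass. Add to $\mathcal Y$ two new disjoint intervals $I_{km},J_{km}$ with Lebesgue measure, of lengths $4^{-\sqrt k}$ and $4^{-m}$. Set
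$$K(x_{km},\cdot)=\mathbf 1_{I_{km}},\qquad K(x'_{km},\cdot)=\mathbf 1_{I_{km}}+2^{m-k}\mathbf 1_{J_{km}}. \tag{3}$$

A block describes two sources with a common detector $I_{km}$, and a tiny detector $J_{km}$ that sees only the second source. A smooth function spreads its mass over both sources, and so produces a spike on $J_{km}$. Moving all the mass to the first source removes the spike but makes the function rough. Until a point falls in $J_{km}$, the two cases cannot be distinguished.

Define
$$\psi_n(\nu)=\begin{cases}n^{-\nu/(\nu+2)}, & p'>\nu+3,\\ \big(n(\log n)^{p'-1}\big)^{-2\nu/(\nu+1+p')}, & p'\le\nu+3.\end{cases}$$
Let $\mathcal S$ be the set of functions that satisfy (1) and lie in the range of every positive power of $\mathcal A$.

**Theorem 2.** *The operator $\mathcal K_*$ belongs to $\mathfrak K(b,p)$. For this operator and any estimator, the following statements hold.*

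*(a) If the estimator has a rate $o(\psi_n(\nu))$ at some $\nu$, then for every positive sequence $\epsilon_n\to0$ there is $f\in\mathcal S$ with*
$$\limsup_{n\to\infty} P_f\big(\|\hat f_n-f\|^2\ge\epsilon_n\psi_n(\nu)\big)=1 .$$

*(b) If it has such a rate at arbitrarily small values of $\nu$, then there is $f\in\mathcal S$ with*
$$\limsup_{n\to\infty} P_f\big(\|\hat f_n-f\|^2\ge n^{-\epsilon}\big)=1\quad\text{for all }\epsilon>0 .$$

## 4. An estimator that attains the critical exponent

Let $n\ge3$ and $L=\log n$, and let $k$ range over the integers in $[L,n]$. Write $K_y=K(\cdot,y)$, and let $Q_k$ be the orthogonal projection onto $V_k=\operatorname{span}(v_1,\dots,v_k)$. For each $k$ we build two candidates, each with a bound for its stochastic error.

The first is the truncated SVD estimator of [11]. With $\hat q_n=n^{-1}\int K_y\,d\Pi_{ng}(y)$, put
$$\tilde f^{\,0}_k=\sum_{i\le k}\sigma_i^{-2}\langle\hat q_n,v_i\rangle v_i,\qquad r^0_k=\sigma_k^{-2}n^{-1/2}.$$

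The second ignores the part of $\mathcal Y$ where $w$ is large. That part is removed from the operator as well as from the data, so the bias can be controlled without any assumption on the size of $g$. Let $T_k$ be the smallest $T\ge0$ with $\int_{\{w>T\}}w\,d\mu_Y\le\sigma_k^2/2$, and put $U_k=4T_k/\sigma_k^4$. Define
$$D_k=\int_{\{w\le T_k\}}Q_kK_y\otimes Q_kK_y\,d\mu_Y(y),\qquad \Phi_k(y)=\mathbf 1\{w(y)\le T_k\}\,D_k^{-1}Q_kK_y .$$
The operator $D_k$ is invertible on $V_k$ by Lemma 2 below. Set
$$\tilde f^{\,1}_k=\frac1n\int\Phi_k\,d\Pi_{ng},\qquad \hat C_k=\frac1n\int\Phi_k\otimes\Phi_k\,d\Pi_{ng},$$
$$(r_k^1)^2=\frac{c_0}{n}\Big(\operatorname{tr}\hat C_k+L\|\hat C_k\|+\frac{L^2U_k}{n}\Big),$$
where $c_0$ is the absolute constant of Lemma 3.

Let $(\tilde f_k,r_k)$ be the candidate with the smaller bound, taking the first in case of a tie. Put
$$\Delta_k=\max_{k\le j\le n}\big(\|\tilde f_k-\tilde f_j\|-r_j\big)_+ ,$$
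let $\hat k$ be the smallest minimizer of $\Delta_k+r_k$, and define $\hat f_n=\tilde f_{\hat k}$. The construction uses only $\mathcal K$, $n$ and the data.

**Theorem 3.** *For every $\mathcal K\in\mathfrak K(b,p)$, this estimator has the DP guarantee and has rate $n^{-\nu/(\nu+2)}$ at every $\nu>0$. If $p>1$, it also has rate*
$$n^{-R(\nu)}+(\log n/n)^{2\nu/(\nu+1+p')}$$
*at every $\nu>0$.*

## 5. The Spektor–Lord–Willis problem

The rate in the DP guarantee is itself a minimax lower bound in a version of the stereological example of [11]. On $[0,1]$, take $d\mu_X=x\,dx$ and $d\mu_Y=y(1-y)^\theta dy$, where $0\le\theta<2$. The Spektor–Lord–Willis operator becomes
$$(\mathcal Kf)(y)=2(1-y)^{-\theta}\int_y^1f\,d\mu_X,\qquad w(y)=2(1+y)(1-y)^{1-2\theta}. \tag{4}$$
The data and the loss do not depend on $\theta$, but the source sets do. The simulations in [11] use $\theta=0$. In that case $w$ is bounded and the first part of Corollary 1 applies.

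**Proposition 1.** *The operator (4) has $\sigma_i\asymp1/i$. Let $\nu,\rho,\Gamma>0$ and $\theta=2-3/(\nu+4)$. There is $c>0$ such that, for all large $n$ and every estimator,*
$$\sup\Big\{P_f\big(\|\hat f_n-f\|^2\ge cn^{-\nu/(\nu+2)}\big):\ f\in\mathcal F_{\nu,\rho},\ \int w\,\mathcal Kf\,d\mu_Y\le\Gamma\Big\}\ge\frac14 .$$

For this $\theta$, we have $w\in L^p$ exactly when $p'>\nu+3$, which is the first breakpoint in (2). Unlike Theorem 2, the proposition concerns a single class whose images are not uniformly bounded.

## 6. Summary and conclusions

Under the assumptions of [11] alone, the gap between the a priori and a posteriori exponents cannot be removed by changing the residual, or by any other change of estimator that keeps the DP guarantee. Extra integrability of $w$ narrows the gap according to (2), and closes it for all $\nu$ at $p=b+1$.

These are worst-case statements over $\mathfrak K(b,p)$, and a particular operator may allow more. Our upper bounds hold in probability. In the middle regime of (2) the exponent is exact, but the logarithmic factor is not determined. The estimator of Section 4 needs the singular system and is more expensive than the DP.

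## 7. Proofs

Two Poisson processes with intensities $ng$ and $ng'$ can be built by adding independent points to a common process of intensity $n\min(g,g')$. Hence their laws satisfy
$$d_{TV}\le n\int|g-g'|\,d\mu_Y. \tag{5}$$
Means and variances of Poisson integrals are computed by Campbell's theorem.

### 7.1. Proof of Theorem 2

*The operator.* The kernel of $\mathcal K_0$ is non-negative, and $\mathcal K_01=1$. Each of the $2^j$ Haar functions of level $j$ is an eigenfunction with eigenvalue $2^{-b(j+1)}$. Thus $\mathcal K_0$ is injective, its singular values are of order $i^{-b}$, and on $[0,1]$ the function $w$ equals the finite constant $1+\sum_j2^j4^{-b(j+1)}$.

In the bases of normalized indicators, block (3) has the matrix
$$B=\begin{pmatrix}a&a\\0&s\end{pmatrix},\qquad a=2^{-\sqrt k}\ge s=2^{-k}.$$
Its singular values satisfy
$$2a^2\le s_+^2\le3a^2,\qquad s_-=as/s_+\ge s/\sqrt3. \tag{6}$$
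So every block is injective. The number of block singular values above $x$ grows at most like a power of $\log(1/x)$ as $x\to0$. Therefore $\mathcal K_*$ has $\sigma_i\asymp i^{-b}$.

We have $w=2$ on the intervals $I_{km}$, whose total length is finite, and
$$\int_{J_{km}}w^p\,d\mu_Y=4^{p(m-k)-m}.$$
For $p=1$, the sum of these integrals over $m$ is at most $k^24^{-k}$. For $p>1$, the terms equal $4^{(p-1)(m-p'k)}$, and their sum over $m\le\ell(k)$ is $O(k^{-2})$ because $(p-1)(p'-1)=1$. Hence $\mathcal K_*\in\mathfrak K(b,p)$.

**Lemma 1.** *For every block $(k,m)$ and every $t>0$ there are non-negative functions $f^+,f^-$ supported in that block such that:*

1. $\|f^+-f^-\|\ge t$;
2. $\|\mathcal A^{-\gamma/2}f^+\|\le t2^{\gamma\sqrt k}$ *and* $\|\mathcal A^{-\gamma/2}f^-\|\le\sqrt2\,3^{\gamma/2}\,t2^{\gamma k}$ *for all $\gamma\ge0$;*
3. $\|\mathcal K_*f^-\|_\infty\le\sqrt2\,t$ *and* $\int|\mathcal K_*f^+-\mathcal K_*f^-|\,d\mu_Y\le t2^{-m-k}$;
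4. $\int\mathcal K_*f^+d\mu_Y\le t$ *and* $\int w\,\mathcal K_*f^+d\mu_Y\le t+t2^{m-3k}$.

*Proof.* The matrix $B^TB$ has positive entries, so its leading unit eigenvector $(c,d)$ can be taken positive. The equation $a^2(c+d)=s_+^2c$ and (6) give $d\ge c$, so $d\ge1/\sqrt2$. Put
$$f^+=t(c,d),\qquad f^-=t(c+d,0).$$
Their distance is $\sqrt2\,dt\ge t$, and (6) gives the second assertion.

Both images equal $t(c+d)\le\sqrt2\,t$ on $I_{km}$, an interval of length at most $1/4$ on which $w=2$. On $J_{km}$ we have $\mathcal K_*f^-=0$, $\mathcal K_*f^+=td2^{m-k}$ and $w=4^{m-k}$. Integration gives the last two assertions. ∎

*Construction of $f$.* In case (a) let $\nu_j=\nu$ for all $j$. In case (b) let $\nu_j\to0$ be values at which the hypothesis holds. Put $\eta_j=2^{-j}$, $k_0=0$ and $n_0=1$.

We choose $k_1<k_2<\cdots$ inductively. A choice of $k_j$ determines
$$m_j=\big\lfloor\min\{\ell(k_j),(\nu_j+3)k_j\}\big\rfloor,\qquad t_j=\eta_j2^{-\nu_jk_j},\qquad n_j=\big\lfloor2^{m_j+(\nu_j+1)k_j}\big\rfloor .$$
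Let $f_j^\pm$ be the functions of Lemma 1 for the block $(k_j,m_j)$ and $t=t_j$, and put
$$h_j=\sum_{i<j}f_i^++f_j^- .$$

Fix the earlier choices and let $k_j\to\infty$. If $p'>\nu_j+3$, then $n_j\asymp2^{(2\nu_j+4)k_j}$. Otherwise $n_j\asymp2^{(\nu_j+1+p')k_j}k_j^{-(p'-1)}$. In both cases
$$t_j^2\asymp\psi_{n_j}(\nu_j), \tag{7}$$
with constants that depend on $j$ but not on $k_j$.

The function $\sum_{i<j}f_i^+$ has a bounded image and a finite singular expansion. By parts 2 and 3 of Lemma 1, $h_j\in\mathcal B_{\nu_j,\rho_j,M_j}$ for some $\rho_j,M_j$ that do not depend on $k_j$. The hypothesis on the estimator and (7) therefore give, for all sufficiently large $k_j$,
$$P_{h_j}\big(\|\hat f_{n_j}-h_j\|\ge t_j/2\big)\le\eta_j. \tag{8}$$

We take $k_j$ so large that, in addition,
$$n_j>n_{j-1},\qquad n_{j-1}t_j\le\eta_j,\qquad \nu_j\sqrt{k_j}\ge j, \tag{9}$$
and
$$t_j^2/4\ge\epsilon_{n_j}\psi_{n_j}(\nu)\ \text{ in case (a)},\qquad t_j^2/4\ge n_j^{-\nu_j}\ \text{ in case (b)}. \tag{10}$$
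Condition (10) can be met because of (7), since $\epsilon_n\to0$ and $n^{\gamma}\psi_n(\gamma)\to\infty$ for every $\gamma>0$.

Now define $f=\sum_jf_j^+$. By Lemma 1 and (9), $\|\mathcal A^{-\gamma/2}f_j^+\|\le\eta_j$ whenever $j\ge\gamma$. So $f$ satisfies source conditions of all orders. Its image is integrable because $\sum_jt_j<\infty$. Since $m_j\le(\nu_j+3)k_j$, part 4 of Lemma 1 gives
$$\int w\,\mathcal K_*f\,d\mu_Y\le\sum_j2\eta_j<\infty.$$
Thus $f\in\mathcal S$.

*Comparison with $h_j$.* Different blocks are orthogonal, so $\|f-h_j\|\ge t_j$. By (5), Lemma 1 and (9), the laws of the data under $f$ and under $h_j$ at $n=n_j$ are at total variation distance at most
$$n_jt_j2^{-m_j-k_j}+\sum_{i>j}n_jt_i\le\eta_j+\sum_{i>j}\eta_i=2\eta_j .$$
Together with (8), this yields
$$P_f\big(\|\hat f_{n_j}-f\|\ge t_j/2\big)\ge P_f\big(\|\hat f_{n_j}-h_j\|<t_j/2\big)\ge1-3\eta_j .$$
Both assertions now follow from (10). ∎

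### 7.2. Proof of Theorem 3

Write $\beta_k=\|f-Q_kf\|$. This sequence is non-increasing and tends to zero, and $\beta_k\le\rho\sigma_k^\nu$ for $f\in\mathcal F_{\nu,\rho}$.

**Lemma 2.** *The operator $D_k$ is invertible on $V_k$, and*
$$\|D_k^{-1}\|\le2/\sigma_k^2,\qquad \sup_y\|\Phi_k(y)\|^2\le U_k,\qquad \int\Phi_k\otimes\Phi_k\,d\mu_Y=D_k^{-1}.$$
*Moreover, $\|\mathbb E\tilde f_k^{\,1}-f\|\le2\beta_k$.*

*Proof.* We have $(\mathcal Kh)^2\le w\|h\|^2$ pointwise. For $h\in V_k$ it follows that
$$\langle D_kh,h\rangle=\|\mathcal Kh\|^2-\int_{\{w>T_k\}}(\mathcal Kh)^2d\mu_Y\ge\tfrac12\sigma_k^2\|h\|^2 .$$
This gives the first bound. The next two statements follow from the definition of $\Phi_k$.

Since $\int\Phi_k\,\mathcal Kh\,d\mu_Y=h$ for $h\in V_k$,
$$\mathbb E\tilde f^{\,1}_k=Q_kf+\int\Phi_k\,\mathcal K(f-Q_kf)\,d\mu_Y .$$
The last integral lies in $V_k$. Applying the Cauchy–Schwarz inequality to its inner products with unit vectors bounds its norm by
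$$\|D_k^{-1}\|^{1/2}\,\|\mathcal K(f-Q_kf)\|\le\sqrt2\,\beta_k.$$
By orthogonality, the bias is at most $\sqrt3\,\beta_k$. ∎

**Lemma 3.** *There is an absolute constant $c_0$ such that, for every $f$ and $k$,*
$$P_f\big(\|\tilde f_k^{\,1}-\mathbb E\tilde f_k^{\,1}\|>r_k^1\big)\le3n^{-2}.$$

*Proof.* We use the following inequality of Reynaud-Bouret [12, Corollary 2]. Let $\Pi$ be a Poisson process with finite mean measure $\Lambda$, and let $\{\phi\}$ be a countable family of functions with $|\phi|\le H$. Put $Z=\sup_\phi|\int\phi\,d(\Pi-\Lambda)|$ and $v=\sup_\phi\int\phi^2d\Lambda$. Then, with an absolute constant $c$,
$$P\big(Z>2\,\mathbb EZ+c\sqrt{vx}+cHx\big)\le e^{-x},\qquad x>0 .$$

Let $C_k=\mathbb E\hat C_k$. Apply the inequality with $x=2L$ to the functions $\langle\Phi_k,h\rangle$, where $h$ runs through a countable dense subset of the unit sphere of $V_k$. Here $\mathbb EZ\le\sqrt{n\operatorname{tr}C_k}$, $v=n\|C_k\|$ and $H=\sqrt{U_k}$. With probability at least $1-n^{-2}$ we get
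$$\|\tilde f_k^{\,1}-\mathbb E\tilde f_k^{\,1}\|^2\le\frac{c_1}{n}\Big(\operatorname{tr}C_k+L\|C_k\|+\frac{L^2U_k}n\Big), \tag{11}$$
where $c_1$ is absolute.

Next let $0\le\phi\le U_k$. The Laplace functional of the process and the inequality $1-e^{-z}\ge z/2$ on $[0,1]$ give
$$\mathbb E\exp\Big(-\frac1{U_k}\int\phi\,d\Pi_{ng}\Big)\le\exp\Big(-\frac n{2U_k}\int\phi g\,d\mu_Y\Big).$$
By Markov's inequality, with probability at least $1-n^{-2}$,
$$\int\phi g\,d\mu_Y\le\frac2n\int\phi\,d\Pi_{ng}+\frac{4LU_k}n .$$
Use this for $\phi=\|\Phi_k\|^2$ and for $\phi=\langle\Phi_k,h\rangle^2$, where $h$ is a leading unit eigenvector of $C_k$. It gives
$$\operatorname{tr}C_k\le2\operatorname{tr}\hat C_k+4LU_k/n,\qquad \|C_k\|\le2\|\hat C_k\|+4LU_k/n .$$
Since $L\ge1$, substitution in (11) proves the lemma with $c_0=9c_1$. ∎

*The first candidates.* Put $\xi_i=\langle\hat q_n-\mathcal Af,v_i\rangle$, so that $n\,\mathbb E\xi_i^2=\sigma_i^2\int u_i^2g\,d\mu_Y$. For every $k\ge L$,
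$$\sigma_k^4\|\tilde f_k^{\,0}-Q_kf\|^2\le\sum_i\min\{1,\sigma_{\lceil L\rceil}^4/\sigma_i^4\}\,\xi_i^2 .$$
Hence the probability that $\|\tilde f_k^{\,0}-Q_kf\|>r_k^0$ for some such $k$ is at most
$$\sum_i\min\{1,\sigma_{\lceil L\rceil}^4/\sigma_i^4\}\,\sigma_i^2\int u_i^2g\,d\mu_Y .$$
Because $\sum_i\sigma_i^2u_i^2=w$, this tends to zero under (1) by dominated convergence. The convergence is uniform over $\|g\|_\infty\le M$, since the integrals are then at most $M$.

*Selection.* By the last step, Lemmas 2 and 3, and a union bound, the event
$$\Omega_n=\big\{\|\tilde f_k-f\|\le2\beta_k+r_k\ \text{ for all }L\le k\le n\big\}$$
has probability tending to one. This holds for each $f$ satisfying (1), and uniformly over $\|\mathcal Kf\|_\infty\le M$.

On $\Omega_n$, monotonicity of $\beta_k$ gives $\Delta_k\le4\beta_k+r_k$. If $\hat k\ge k$, then $\|\tilde f_{\hat k}-\tilde f_k\|\le\Delta_k+r_{\hat k}$. If $\hat k<k$, this distance is at most $\Delta_{\hat k}+r_k$. By the definition of $\hat k$, both bounds are at most $2(\Delta_k+r_k)$. Therefore, on $\Omega_n$,
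$$\|\hat f_n-f\|\le10\beta_k+5\min(r_k^0,r_k^1)\qquad\text{for all }L\le k\le n. \tag{12}$$

*Rates.* Each choice of $k$ below lies in $[L,n]$ for large $n$.

Taking $\sigma_k\asymp n^{-1/8}$ in (12) proves consistency. Taking $\sigma_k\asymp n^{-1/(2\nu+4)}$ makes both $\beta_k^2$ and $(r_k^0)^2$ of order at most $n^{-\nu/(\nu+2)}$ on $\mathcal F_{\nu,\rho}$. This proves the DP guarantee and the first rate.

Now let $p>1$ and $f\in\mathcal B_{\nu,\rho,M}$. Lemma 2 gives $\|C_k\|\le2M/\sigma_k^2$ and $\operatorname{tr}C_k\le2Mk/\sigma_k^2$. In the Hilbert–Schmidt norm,
$$\mathbb E\|\hat C_k-C_k\|_{HS}^2=\frac1n\int\|\Phi_k\|^4g\,d\mu_Y\le\frac{U_k\operatorname{tr}C_k}n .$$
Consequently
$$L\,\mathbb E\|\hat C_k\|\le L\|C_k\|+\operatorname{tr}C_k+L^2U_k/n.$$

The bound $\int_{\{w>T\}}w\,d\mu_Y\le T^{1-p}\int w^p\,d\mu_Y$ gives $T_k\lesssim\sigma_k^{-2/(p-1)}$, and so $U_k\lesssim\sigma_k^{-2-2p'}$. Since $k\ge L$,
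$$\beta_k^2+\mathbb E(r_k^1)^2\lesssim k^{-2b\nu}+\frac{k^{2b+1}}n+\frac{L^2k^{2b(1+p')}}{n^2},$$
uniformly over $\mathcal B_{\nu,\rho,M}$. For
$$k\asymp\min\big\{n^{1/(2b\nu+2b+1)},\ (n/L)^{1/(b(\nu+1+p'))}\big\},$$
the right-hand side is $O(k^{-2b\nu})$, which is the asserted rate. Inequality (12) and Markov's inequality complete the proof. ∎

### 7.3. Proof of Theorem 1 and Corollary 1

Part (i) follows by taking the better of the two rates in Theorem 3.

For part (ii), suppose first that $e(\nu)<R(\nu)$. Then $\psi_n(\nu)=n^{-e(\nu)+o(1)}$, so an estimator with rate $n^{-e(\nu)-\epsilon}$ at $\nu$ satisfies the hypothesis of Theorem 2(a). With $\epsilon_n=1/\log n$, we obtain $f\in\mathcal S$ at which, along a subsequence, the squared error is at least $n^{-e(\nu)+o(1)}$ with probability tending to one. Since $e(\nu)<1$, there is a source order $\gamma$ with $\gamma/(\gamma+2)>e(\nu)$. The DP guarantee fails at $f$ for this order.

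If $e(\nu)=R(\nu)$, we apply Assouad's standard argument to $\mathcal K_0$. Let $\chi_1,\dots,\chi_{2^j}$ be the Haar functions of level $j$, scaled to take the values $\pm1$ on their supports. Put $\zeta=2^{-bj\nu}$. For $\omega\in\{\pm1\}^{2^j}$, let
$$f_\omega=1+\zeta\sum_i\omega_i\chi_i\quad\text{on }[0,1],$$
and let $f_\omega=0$ elsewhere. Then $\|\mathcal A^{-\nu/2}f_\omega\|^2=1+4^{b\nu}$, and for large $j$ we have $1/2\le\mathcal K_*f_\omega\le3/2$ on $[0,1]$.

Changing one sign gives Kullback–Leibler divergence at most
$$n\int_0^1\frac{(g-g')^2}{g'}\le8n\,2^{-j(2b\nu+2b+1)}.$$
Take the smallest $j$ for which this bound is at most $1/2$. Then $\zeta^2\asymp n^{-R(\nu)}$.

Let $\omega$ be uniformly distributed, and estimate $\omega_i$ by the sign of $\langle\hat f_n,\chi_i\rangle$. By Pinsker's inequality, each sign is wrong with probability at least $1/4$. So with probability at least $1/8$, at least one eighth of the signs are wrong. Each wrong sign contributes at least $\zeta^22^{-j}$ to the squared error. Hence, for some $\omega$, the squared error is at least $\zeta^2/8$ with probability at least $1/8$. This proves (ii).

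For the corollary, note that $p\ge b+1$ is equivalent to $p'\le1+1/b$. In that case every $\nu>0$ falls in the third case of (2), and (i) applies. If $p<b+1$, then $n^{-R(\nu)}=o(\psi_n(\nu))$ for all $0<\nu<p'-1-1/b$, and Theorem 2(b) applies. ∎

### 7.4. Proof of Proposition 1

Put $\kappa=1-\theta/2$. After the substitutions $\xi=1-x^2$ and $\eta=1-y^2$, the singular values of (4) are comparable to those of
$$h\mapsto\eta^{-\theta/2}\int_0^\eta h(\xi)\,d\xi\qquad\text{on }L^2(0,1).$$
They are therefore bounded below by a multiple of those of the Volterra operator, which are of order $1/i$.

For the upper bound, partition $[0,1]$ at the points $(j/i)^{1/\kappa}$, $0\le j\le i$. On each cell, replace the upper limit of integration by the left endpoint of the cell. The resulting operator has rank less than $i$. The remainder is block diagonal, with kernel at most $(\xi\eta)^{-\theta/2}$. Each of its blocks thus has norm at most $\int_{\rm cell}\eta^{-\theta/2}d\eta=1/(\kappa i)$. Hence $\sigma_i\asymp1/i$.

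Now let $\theta=2-3/(\nu+4)$, so that $\kappa(\nu+4)=3/2$ and $\theta>1$. Differentiation shows that $\mathcal A\mathcal Dh=h$ for $h\in C_c^\infty(0,1)$, where
$$\mathcal Dh=-\frac1{4x}\Big(\frac{(1-x)^\theta h'}x\Big)' .$$
Take a non-negative $\varphi\in C_c^\infty(0,1)$ with integral one. For small $t$ and $\delta$, put
$$f_i(x)=\delta\,t^{\kappa\nu-1/2}\,x^{-1}\varphi\Big(\frac{1-x}t-i\Big),\qquad i=1,2 .$$
The supports are disjoint, and $\|f_i\|\asymp\delta t^{\kappa\nu}$.

Since $1-x\asymp t$ on the supports, $\|\mathcal D^jf_i\|\lesssim\delta t^{\kappa\nu-2\kappa j}$ for each fixed $j$. For $j>\nu/2$, the interpolation inequality gives
$$\|\mathcal A^{-\nu/2}f_i\|\le\|f_i\|^{1-\nu/(2j)}\|\mathcal D^jf_i\|^{\nu/(2j)}\lesssim\delta .$$

Both functions have $\mu_X$-integral $\lambda=\delta t^{\kappa\nu+1/2}$. Their images are at most $2\lambda(1-y)^{-\theta}$, vanish for $1-y<t$, and agree for $1-y>3t$. Hence
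$$\int w\,\mathcal Kf_i\,d\mu_Y\lesssim\lambda t^{2-2\theta}=\delta,\qquad \int|\mathcal Kf_1-\mathcal Kf_2|\,d\mu_Y\le4\lambda t=4\delta t^{\kappa(2\nu+4)}.$$

Fix $\delta\le1/8$ so small that both functions belong to the class in the proposition, and choose $t$ with $t^{\kappa(2\nu+4)}=1/n$. Then $\|f_1-f_2\|^2\asymp n^{-\nu/(\nu+2)}$, while by (5) the two laws are at total variation distance at most $1/2$. Under one of them, the error is at least $\|f_1-f_2\|/2$ with probability at least $1/4$. ∎
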